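# COMPUTATIONAL THRESHOLDS FOR BLOCK SPARSE RECOVERY AT FIXED BLOCK LENGTH, WITH AND WITHOUT PRIOR SUPPORT INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider signals with $m$ blocks of large but fixed length $d$, a fraction $\rho$ of them active, observed through $\kappa md$ Gaussian measurements. Uniqueness for all signals requires $\kappa\ge2\rho$, while $\ell_{2,1}$ minimization requires $\kappa\ge4\rho(1-\rho)$. We construct a stable polynomial-time decoder that reaches the uniqueness limit for every $\rho\in[1/3,1/2)$ and improves on $\ell_{2,1}$ minimization at every density. For $\rho<1/3$ a barrier appears: no method using at most $m^{1/60}$ slightly noisy matrix-vector products succeeds when $\kappa<3\rho(1-\rho)$. Our decoder attains the leading constant 3 as $\rho\to0$. Finally, an arbitrarily weak random estimate of the block support removes both obstacles. With it, every signal, even one depending on the matrix, is recovered in polynomial time as soon as $\kappa>\rho$.

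*Mathematics subject classification:* 94A12, 90C26, 68Q17.

*Key words:* Compressed sensing, Block sparsity, Prior block support information, Strong threshold, Query complexity.

## 1. Introduction

Block sparse compressed sensing seeks to reconstruct $x\in\mathbb R^n$ from
$$y=Ax+z,\tag{1.1}$$
where $A\in\mathbb R^{N\times n}$, $z$ is noise, and $x$ consists of blocks $x[1],\dots,x[m]\in\mathbb R^d$ of which about $k$ are significant. Write $\|x\|_{2,p}^p=\sum_i\|x[i]\|_2^p$. The standard decoder minimizes $\|x\|_{2,1}$ [3]. A prior estimate of the support is usually exploited through weights [5, 16]. Liu and Wan [10] combined weights $\mathrm w_i$ with a nonconvex penalty and studied
$$\min\big\{\|x\|_{2,p,\mathrm w}^p-\alpha\|x\|_{2,q,\mathrm w}^p:\ y-Ax\in\mathcal B\big\}\tag{1.2}$$
for $(\alpha,p,q)\in[0,1]\times(0,1]\times[1,2]\setminus\{(1,1,1)\}$, where $\mathcal B$ describes the noise. They proved that the global minimizer is stable under a block restricted isometry condition. The condition is relaxed when the support estimates are more than half correct.

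Two questions lie behind this work. How far beyond $\ell_{2,1}$ minimization can a *computable* method go, uniformly over signals? And how much is prior support information worth?

We study them in the classical proportional regime. Throughout, $A$ has independent $\mathcal N(0,1/N)$ entries, and
$$n=md,\qquad k=\lfloor\rho m\rfloor,\qquad N=\lfloor\kappa n\rfloor .$$
The ratios $\rho,\kappa\in(0,1)$ and **the block length $d$ are fixed** while $m\to\infty$.

If $\kappa<2\rho$, two block $k$-sparse signals share their measurements. Stojnic, Parvaresh and Hassibi [15] asked whether the optimal number of measurements can be attained efficiently. They showed that $\ell_{2,1}$ minimization attains it in the corner $\rho\to1/2$, $\kappa\to1$. In general its uniform threshold for large $d$ is $4\rho(1-\rho)$ [14]. Message passing with James–Stein shrinkage approaches $\kappa=\rho$ [2], but for a signal independent of $A$, so it gives no uniform guarantee.

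We reach the optimal rate on the whole range $\kappa>2/3$. Below this range we prove an obstruction for the following class of methods.

**Definition 1.1.** Put $\Lambda=m^{1/60}$. A *product decoder* receives $y$ and $AA^{\mathsf T}$ and makes at most $\Lambda$ adaptive queries. A query $u\in\mathbb R^N$ returns $A^{\mathsf T}u$. A query $v\in\mathbb R^n$ with $\|v\|_2\le1$ returns $Av+g$, with fresh noise $g\sim\mathcal N(0,\Lambda^{-2}I_N/N)$. Randomization and all other computation are free.

Prior information is modeled as follows.

**(H)** Given a set $T_0$ of at most $k$ blocks, each block enters the estimate $\tilde T$ independently, with probability $a_1$ if it lies in $T_0$ and $a_0$ otherwise. The constants $a_0\ne a_1$ are known.

Several ideas are borrowed. Our search is an energy increment argument in the style of Frieze and Kannan [6], which has been used for list decoding in [9]. The outer loop is a form of iterative support detection [18]. Hiding a signal by matching moments is familiar from [1], and lower bounds for matrix-vector queries from [13]. Side information is known to help in list decoding [8] and tensor PCA [12].

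Section 2 collects terminology and lemmas. Section 3 states the main results, Section 4 compares the thresholds, and Section 5 concludes. The proofs are in Appendices A–G.

## 2. Terminologies and Lemmas

We write $\|\cdot\|$ for the Euclidean or operator norm. For a set $F$ of blocks, $v_F=D_Fv$ is the restriction of $v$ to $F$. The vector $v_{-\max(k)}$ is $v$ with its $k$ largest blocks removed. For $b\in\mathbb R^m$, the vector $bv$ has blocks $b_iv[i]$, and
$$[v]_b=\sum_ib_i\|v[i]\|^2 .$$
Let $R$ be the orthogonal projection onto the row space of $A$, and let $P=I-R$.

"With high probability" means with probability at least $1-e^{-cm}$ for large $m$, where $c>0$ may depend on all fixed parameters. "Bounded" means independently of $m$. The constants $C$ in Appendices B–D are also independent of $d$.

**Lemma 2.1.**

(i) ([7]) *A uniformly random subspace of codimension $N$ misses a subset of the unit sphere of Gaussian width at most $\sqrt{N-1}-t$ with probability at least $1-e^{-t^2/2}$.*

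(ii) ([11]) *A function on $SO(n)$ that is $L$-Lipschitz in the Hilbert–Schmidt metric deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2/L^2}$.*

(iii) ([17]) *Let $R$ be a uniformly random projection and $D$ a fixed one, with relative ranks tending to $a,b\in(0,1)$. The spectral distribution of $RDR$ on the range of $R$ converges in probability. The limit has mean $b$ and variance $ab(1-b)$. Apart from possible atoms at $0$ and $1$, it has a positive density on $(\mu_-,\mu_+)$, where $\mu_\pm=(\sqrt{a(1-b)}\pm\sqrt{b(1-a)})^2$.*

For $\lambda\in(0,1]^m$, define the weighted least squares form
$$\Phi_\lambda(v)=\min_{h\in\ker A}[v-h]_{1/\lambda-1}.$$

**Lemma 2.2.** *Fix $\epsilon,\zeta>0$. There are $r_0,d_0$ such that, for $d\ge d_0$ and any fixed $J$, the following hold with high probability. Here $e,e'$ range over all vectors whose blocks have unit norm.*

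(a) *For all $h\in\ker A$ and all $u$ in the row space,*
$$\|h\|_{2,1}^2\ge(\kappa-\epsilon)m\|h\|^2,\qquad \|u\|_{2,1}^2\ge(1-\kappa-\epsilon)m\|u\|^2.\tag{2.1}$$

(b) *Whenever $\lambda_i\in[\zeta,1-\zeta]\cup\{1\}$ and $|\sum\lambda_i-\kappa m|\le1$, the quadratic form $b\mapsto\Phi_\lambda(be)-\sum(1-\lambda_i)b_i^2$ has at most $r_0$ eigenvalues outside $[-\epsilon,\epsilon]$.*

(c) *Whenever $W=Pb^1P\cdots b^jP$ with $j\le J$ and $b^1,\dots,b^j\in[-1,1]^m$, its $d\times d$ blocks satisfy*
$$\sum_{i\ne l}\langle e[i],W_{il}e'[l]\rangle^2\le4m/d .$$

Fix $\rho'<\kappa$ and take $\epsilon$ small. Since $\|h_F\|_{2,1}\le\sqrt{|F|}\,\|h\|$, part (a) gives $C_0=C_0(\rho',\kappa)$ with
$$\|h\|\le C_0m^{-1/2}\|h_{F^c}\|_{2,1}\le C_0\|h_{F^c}\|\qquad(h\in\ker A,\ |F|\le\rho'm).\tag{2.2}$$

For a unit vector $w$, a *$\delta$-target* is a pair $(v,S)$ with
$$v\in w+\ker A,\qquad|S|\le\rho'm,\qquad\|v_{S^c}\|\le\delta\le1 .$$
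By (2.2), $\|v\|\le C$. An *$\eta$-solver* maps $w$ to a list of bounded size. It *succeeds* on a target if the list contains a vector within $\eta$ of $v$.

Let $x^U$ minimize $\|x_{U^c}\|_{2,1}$ subject to $Ax=y$. This is (1.2) with $p=1$, $\alpha=0$ and zero weights on $U$.

**Lemma 2.3.** *Let $\rho<\rho'<\kappa$ and assume (2.2). There is $\eta>0$ such that a bounded number of calls to an $\eta$-solver produces a bounded family of sets $U$ with the following property. Let $A\bar x=y$, $|T_0|\le k$ and $0<\delta\le\eta$. If the calls succeed on the $\delta$-targets that arise, then some $U$ in the family satisfies*
$$\|x^U-\bar x\|\le C\delta^{-1}\|\bar x_{T_0^c}\|.$$
*Those targets have $S=T_0\cup V$ with $V$ known. If every list is a singleton, so is the family.*

**Lemma 2.4.** *Let $\kappa>\min\{3\rho',4\rho'/(1+3\rho')\}$ and $\eta>0$. There are $\delta>0$, $d_0$ and a deterministic polynomial-time $\eta$-solver such that, for $d\ge d_0$, with high probability the solver succeeds on all $\delta$-targets of all $w$.*

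A *mask for $S$* is a random vector in $[-B,B]^m$ with independent entries and mean $1_S$.

**Lemma 2.5.** *Let $\kappa>\rho'$ and $\eta>0$. There are $\delta>0$, $L$ and a polynomial-time $\eta$-solver that takes $L$ independent masks and returns one vector. For every $B$ and $d\ge d_0(\rho',\kappa,\eta,B)$, with high probability $A$ has the following property. On each $\delta$-target $(v,S)$, the solver succeeds with high probability when given masks for $S$.*

## 3. Main Results

Our decoders solve a bounded number of least squares problems, symmetric eigenvalue problems and weighted $\ell_{2,1}$ programs. As usual, we regard these as solved exactly in polynomial time.

**Theorem 3.1.** *Let $0<\rho<1/2$ and $\kappa_*(\rho)<\kappa<1$, where*
$$\kappa_*(\rho)=\begin{cases}3\rho,&\rho\le1/9,\\ 4\rho/(1+3\rho),&1/9\le\rho\le1/3,\\ 2\rho,&\rho\ge1/3.\end{cases}$$
*For $d\ge d_0(\rho,\kappa)$ there is a deterministic polynomial-time decoder with the following property. With high probability, simultaneously for all $x$ and $z$ in (1.1) and all $0<p\le1\le q\le2$,*
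$$\|\hat x-x\|_{2,q}\le Ck^{\frac1q-\frac12}\|z\|_2+Ck^{\frac1q-\frac1p}\|x_{-\max(k)}\|_{2,p},\tag{3.1}$$
*where $C=C(\rho,\kappa,p)$.*

**Remark 3.1.** For $\rho\ge1/3$ no decoder of any complexity has a smaller threshold. For every $\rho<1/2$ we have $\kappa_*(\rho)<4\rho(1-\rho)$. The noise level need not be known.

The curves $2\rho$ and $3\rho(1-\rho)$ cross at $\rho=1/3$. The next theorem shows that a barrier appears at exactly this density.

**Theorem 3.2.** *Let $0<\rho<1/2$ and $\rho<\kappa<3\rho(1-\rho)$, and fix any $d\ge1$. There are $c_0>0$ and a random nonzero block $k$-sparse signal $x$, depending on $A$, such that every product decoder given $y=Ax$ satisfies*
$$\mathbb P\big(\|\hat x-x\|_2\le c_0\|x\|_2\big)\to0 .$$

**Remark 3.2.** The theorem uses no complexity assumption. It applies to reweighted least squares, difference-of-convex and ADMM iterations for (1.2), and to message passing and spectral methods, whenever they are run within Definition 1.1. It does not cover exact products or algorithms that read all of $A$. Theorem 3.1 is stated for the latter class. For general polynomial-time algorithms, Theorem 3.2 is therefore evidence of hardness and not a proof of it.

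**Theorem 3.3.** *Let $0<\rho<\kappa<1$ and $a_0\ne a_1$. For $d\ge d_0(\rho,\kappa,a_0,a_1)$ there is a randomized polynomial-time decoder with input $(A,y,\tilde T)$ such that, with high probability, $A$ has the following property. For every $x$, every $z$ and every $|T_0|\le k$, if $\tilde T$ obeys* **(H)**, *then*
$$\|\hat x-x\|_2\le C\big(\|z\|_2+\|x_{T_0^c}\|_2\big)\tag{3.2}$$
*with high probability over $\tilde T$ and the decoder's randomness. Here $C=C(\rho,\kappa)$.*

**Remark 3.3.** The condition $\kappa\ge\rho$ is necessary even when $T_0$ is known. The estimate may be barely better than chance ($a_1$ close to $a_0$), or it may reveal a tiny fraction of the support ($a_0=0$ and $a_1$ small). The signal may depend arbitrarily on $A$, but it is chosen before $\tilde T$ is drawn.

Finally, we compare with the global minimizer of (1.2). Put
$$\gamma_p(\rho)=\max_{1\le t\le1/\rho-1}\frac{(1+t^{1-1/p})^2}{1+t^{1-2/p}} .$$
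At $t=1$ the quotient equals 2 and has logarithmic derivative $1/2$. Hence $\gamma_p(\rho)>2$ for $\rho<1/2$. Also $\gamma_1(\rho)=4(1-\rho)$.

**Proposition 3.4.** *Let $\rho<1/2$, $\rho<\kappa<\rho\gamma_p(\rho)$ and $d\ge d_0(\rho,\kappa,p)$. For any admissible $\alpha$ and $q$, with probability tending to one, some block $k$-sparse signal is not a minimizer of the unweighted noiseless program (1.2).*

Thus for $\rho\ge1/3$ the decoder of Theorem 3.1 needs strictly fewer measurements than the exact solution of any fixed unweighted program (1.2).

## 4. Numerical Comparison

The table evaluates the thresholds for $N/(kd)$ at large fixed $d$. These are values of the formulas above, not simulations.

| $\rho$ | $\to0$ | 0.1 | 0.2 | 0.3 | 1/3 | 0.4 |
|---|---|---|---|---|---|---|
| $\ell_{2,1}$ minimization | 4 | 3.6 | 3.2 | 2.8 | 2.667 | 2.4 |
| Theorem 3.1 | 3 | 3 | 2.5 | 2.105 | 2 | 2 |
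| Theorem 3.2 and uniqueness | 3 | 2.7 | 2.4 | 2.1 | 2 | 2 |
| Theorem 3.3 | 1 | 1 | 1 | 1 | 1 | 1 |

The ratio of the second row to the third never exceeds $9/8$, its value at $\rho=1/9$.

## 5. Conclusions

At fixed block length, uniform recovery at the optimal rate is possible in polynomial time for $\rho\ge1/3$ and impossible for product decoders when $\rho<1/3$. Any fixed amount of random prior support information gives the same threshold as full knowledge of the support.

For $0<\rho<1/3$ we have not closed the gap between $\kappa_*(\rho)$ and $3\rho(1-\rho)$. We conjecture that the latter is the true polynomial-time threshold. The constants, including $d_0$, are large, and we make no claim of practicality.

## Appendix A

*Proof of Lemma 2.2.* (a) For a standard Gaussian $g$ we have $\mathbb E(\|g[i]\|-\sqrt d)^2\le2$ and
$$\langle g,h\rangle\le\sqrt d\,\|h\|_{2,1}+\|h\|\Big(\sum_i(\|g[i]\|-\sqrt d)^2\Big)^{1/2}.$$
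So the unit vectors violating the first inequality have Gaussian width at most $\sqrt{(\kappa-\epsilon)n}+\sqrt{2m}$. Lemma 2.1(i) applies for large $d$. The row space is uniformly random of codimension $n-N$ and is treated in the same way.

(b) Let $E=\{i:\lambda_i=1\}$. The form ignores the blocks in $E$. The restriction of $\ker A$ to $E^c$ is the kernel of a Gaussian $(N-d|E|)\times(n-d|E|)$ matrix, and $|E^c|\ge(1-\kappa)m-1$. For fixed $\lambda$ we may therefore assume $E=\emptyset$.

Let $\Gamma$ be the diagonal matrix with entry $\gamma=\lambda_i/(1-\lambda_i)$ on block $i$. The matrix of $\Phi_\lambda$ is $K=A^{\mathsf T}(A\Gamma A^{\mathsf T})^{-1}A$. By sign symmetry, $\mathbb EK$ is diagonal. The Sherman–Morrison formula and concentration of Gaussian quadratic forms give
$$K_{ll}=\frac{\chi}{1+\gamma_l\chi}+o(1),\qquad\chi=\frac1N\operatorname{tr}(A\Gamma A^{\mathsf T})^{-1},$$
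in $L^1$, uniformly in $l$ and $\lambda$. Since $\sum\gamma_lK_{ll}=N$, the condition on $\sum\lambda_i$ forces $\chi\to1$. Thus $\mathbb EK_{ll}=1-\lambda_i+o(1)$ on block $i$.

Let $b^1,\dots,b^r\in\mathbb R^m$ be orthonormal. Write the row space as a Haar rotation of a fixed subspace. Then $\sum_j\Phi_\lambda(b^je)$ is a $C\sqrt r$-Lipschitz function of the rotation. It deviates from its mean by $\epsilon r/2$ with probability at most $2e^{-c\epsilon^2rn}$.

Discretize $e$ blockwise, $\lambda$ entrywise and $(b^j)$ in operator norm. Including the choice of $E$, a net of size $(C/\epsilon)^{n+m+mr}$ suffices. The union bound succeeds if first $r$ and then $d$ is large. So the form has fewer than $r$ eigenvalues above $\epsilon$ and fewer than $r$ below $-\epsilon$.

(c) Rotating block $i$ preserves the law of $W$. Hence for $i\ne l$,
$$\mathbb E\langle e[i],W_{il}e'[l]\rangle^2=d^{-1}\mathbb E\|W_{il}e'[l]\|^2 .$$
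As $\|W\|\le1$, the expected sum is at most $m/d$. Its square root is a $C_J$-Lipschitz function of the rotation, so it exceeds $\frac32\sqrt{m/d}$ with probability at most $2e^{-cm^2}$. A blockwise net of mesh $c_Jd^{-1/2}$ for $e,e',b^1,\dots,b^j$ has only $e^{O(m)}$ points, and the claim follows. □

## Appendix B

*Proof of Lemma 2.3.* Choose $\beta>0$ with $\rho+4\beta\le\rho'$ and $4C_0\sqrt{2\beta}\le1$. Put $\ell=\lceil\beta m\rceil$. Let $|U|\le\rho'm$ and $|T|\le\ell$. By optimality, $h=x^U-\bar x$ satisfies
$$\|h_{U^c}\|_{2,1}\le2\sqrt\ell\,\|h\|+2\|\bar x_{(U\cup T)^c}\|_{2,1}.$$
Then (2.2) gives
$$\|x^U-\bar x\|\le4C_0\|\bar x_{(U\cup T)^c}\|.\tag{B.1}$$

Start with $U=\emptyset$ and perform $\lceil\rho/\beta\rceil+2\le1/\beta$ stages of the following form.

1. Let $V$ be $U$ together with the $\ell$ largest blocks of $x^U$ outside $U$. Put $\Delta=\|x^U_{V^c}\|$.
2. Call the solver on $x^U_{V^c}/\Delta$. For each output $\hat v$, put $x'=x^U_V+\Delta\hat v$. If $\Delta=0$, put $x'=x^U$.
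3. For each $x'$, open a branch in which the $\ell$ largest blocks of $x'$ outside $U$ are added to $U$.

The final sets have size between $(\rho+2\beta)m$ and $\rho'm$.

Put $\varepsilon_0=\|\bar x_{T_0^c}\|$. Consider a stage with $|U\setminus T_0|\le\beta m$ and $\varepsilon_0<\delta\Delta$. Then $((\bar x-x^U_V)/\Delta,\,T_0\cup V)$ is a $\delta$-target, so some branch has $\|x'-\bar x\|\le\eta\Delta$.

Let $T$ hold the $\ell$ largest blocks of $\bar x$ outside $U$, and let $\tau$ be the least of their norms. By (B.1),
$$\Delta\le\|x^U_{(U\cup T)^c}\|\le C\sqrt m\,\tau .$$
Hence at most $C\eta^2m$ blocks outside $T_0$ have $\|x'[i]\|\ge\tau/2$, and at most $C\eta^2m$ blocks of $T$ have $\|x'[i]\|<\tau/2$. For small $\eta$, this branch adds at most $\beta^2m$ blocks outside $T_0$.

Follow these branches. If $\varepsilon_0<\delta\Delta$ held at every stage, the final set would contain more than $k$ blocks of $T_0$. So some stage has $|U\setminus T_0|\le\beta m$ and $\Delta\le\varepsilon_0/\delta$. At that stage (2.2), with $F=T_0\cup V$, gives $\|x^U-\bar x\|\le C_0(\Delta+\varepsilon_0)$. Thus $\|\bar x_{V^c}\|\le C\varepsilon_0/\delta$. Now apply (B.1) to any final set on this branch, with $T=V\setminus U$. □

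## Appendix C

*Proof of Lemma 2.4.* We choose a small $\zeta>0$, then a much smaller $\delta$, and apply Lemma 2.2 with $\epsilon=\delta$. Constants may depend on $\zeta$ but not on $\delta$.

**The search tree.** A node is a pair $(u,\pi^0)$ with $u\in w+\ker A$ and $\pi^0\in[0,1]^m$. The root is $(w,0)$. For a target $(v,S)$ put
$$\Psi=\|v-u\|^2+\|1_S-\pi^0\|^2/m .$$
On a path where $\Psi$ decreases, $\|u\|\le C$. We discard nodes that violate this bound.

If $\sum\pi_i^0>(\rho'+\zeta)m$, the node has the single test $b=\mathbf 1/m$. Otherwise put $\pi=\zeta+(1-\zeta)\pi^0$, and let $H$ hold the $\lfloor\zeta m\rfloor$ largest blocks of $u$. Define $E$ and $\lambda$ according to the hypothesis.

- *Case I: $\kappa>4\rho'/(1+3\rho')$.* Take $E=H$ and $\lambda\equiv\kappa$.
- *Case II: $\kappa>3\rho'$.* Take $\lambda=1$ on $E$ and $\lambda=3\pi$ elsewhere. For $E=H\cup\{\pi_i>1/3-\zeta\}$ and small $\zeta$, we have $\sum\lambda_i\le\kappa m$. Enlarge $E$ until $|\sum\lambda_i-\kappa m|\le1$.

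Put $a=u_{E^c}/\pi$, so that $\|a[i]\|\le C/\sqrt m$. Write $\Phi=\Phi_\lambda$, with matrix $K$. Let $\chi$ range over the unit eigenvectors of the exceptional eigenvalues in Lemma 2.2(b), with $e[i]$ parallel to $a[i]$. Let $\varphi$ range over the finitely many bounded weight vectors used below, all explicit functions of $\pi$ and $E$. Let $f$ range over the vectors $\varphi a$.

The tests of the node are the vectors $f$, and the vectors $b\in\mathbb R^m$ with entries
$$\varphi_i/m,\qquad\varphi_i\|a[i]\|^2,\qquad\varphi_i\langle a[i],(Kf)[i]\rangle,\qquad\varphi_i\|a[i]\|\chi_i .$$
They satisfy $\|f\|\le C_1$ and $\|b\|\le C_1/\sqrt m$. Put $\delta'=\delta/(r_0C_1^2)$. A child replaces $u$ by $u\pm\delta'Pf$, or replaces $\pi^0$ by $\pi^0\pm\delta'mb$ clipped to $[0,1]^m$.

If some $|\langle v-u,f\rangle|$ or $|\langle1_S-\pi^0,b\rangle|$ exceeds $\delta/r_0$, one child lowers $\Psi$ by at least $(C_1\delta')^2$. So within bounded depth there is a node that passes all its tests. The solver lists $u$ for all nodes up to this depth. It remains to show that $h=v-u$ has $\|h\|^2=O(\delta)$ at a passing node.

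**Consequences of passing.** Add each block to $S$ independently with probability $\zeta$. The new indicator $s$ satisfies $\mathbb Es-\pi=(1-\zeta)(1_S-\pi^0)$, and each $\langle s,b\rangle$ has variance $O(1/m)$. We may therefore enlarge $S$ so that $|\langle s-\pi,b\rangle|\le2\delta/r_0$ for all tests $b$.

Below, $\approx$, $\lesssim$ and $\gtrsim$ allow an additive error $O(\delta)$. Put
$$\xi=(s-\pi)a,\qquad x'=(h-\xi)_{S\cup E}.$$
Outside $S\cup E$ we have $h-\xi=v$, so $h\approx\xi+x'$. The tests give three facts.

1. In sums weighted by $1/m$ or by $\|a[i]\|^2$, a function of $(s_i,\pi_i)$ may be replaced by its mean over $s_i\sim\mathrm{Bernoulli}(\pi_i)$.
2. $\langle x',\varphi sa\rangle=\langle x',\varphi a\rangle\approx0$.
3. $\Phi(\varphi\xi+f)\approx[\varphi\xi]_{1-\lambda}+\Phi(f)$, by Lemma 2.2(b).

**Case I.** Here $\Phi(\xi)=(1/\kappa-1)\|R\xi\|^2$, so fact 3 gives $\|P\xi\|^2\approx(1-\kappa)\|\xi\|^2$. By fact 2, $\langle h,P\xi\rangle=\langle h,\xi\rangle\approx\|\xi\|^2$. Hence
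$$\|\xi\|^2\lesssim(1-\kappa)\|h\|^2 .$$
Let $\theta=1$ on $S\cup E$ and $\theta=\pi/(1+\pi)$ elsewhere. By fact 1 and the concavity of $2\pi/(1+\pi)$,
$$[h]_{1/\theta}\approx\|h\|^2+\|\xi\|^2,\qquad\frac1m\sum\theta_i\lesssim\frac{2\rho'}{1+\rho'}+5\zeta .$$
Since $\|h\|_{2,1}^2\le[h]_{1/\theta}\sum\theta_i$, (2.1) yields
$$\kappa\|h\|^2\lesssim\Big(\frac{2\rho'}{1+\rho'}+5\zeta\Big)(2-\kappa)\|h\|^2 .$$
The hypothesis is equivalent to $\kappa>2\rho'(2-\kappa)/(1+\rho')$. So $\|h\|^2=O(\delta)$ for small $\zeta$.

**Case II.** On $E^c$ define $r,t,\omega$ by the following table.

| | $r$ | $t$ | $\omega$ |
|---|---|---|---|
| $\pi\le1/5$ | $3/2$ | $\pi$ | $1/2-\pi/3$ |
| $\pi>1/5$ | $6/5-\pi$ | $0$ | $1/3$ |

For $\sigma=\pm1/\sqrt3$ put $c_\sigma=(1+\sigma)/(1-\sigma)=2\pm\sqrt3$, and
$$\varrho_1=c_\sigma r,\qquad\varrho_0=-\frac{9\sigma t^2}{1+2\pi},\qquad G_s=1-\sigma\lambda-(1-\sigma)\varrho_s,\qquad\theta=1-\frac{1-\lambda}{G_s}.$$
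Set $\theta=1$ on $E$. On $E^c$,
$$g:=\frac{\theta}{1-\theta}=\frac{(1-\sigma)(\lambda-\varrho_s)}{1-\lambda}.$$

In the first row $G_0=(1-\pi)\big(1-\frac{(3\sigma-1)\pi}{1+2\pi}\big)$, and in the second $G_0=1-3\sigma\pi$. In both rows $G_0>0$ and $\sigma G_1<0$. Using $\sigma^2=1/3$, the quantity
$$\frac\pi{G_1}+\frac{1-\pi}{G_0}-1$$
is zero in the first row. In the second it equals $\pi\sigma(3G_0-2r)/(G_0G_1)$, which has the sign of $\sigma$. By fact 1, the average of $\theta$ is $\lesssim\kappa$ for $\sigma>0$, and then $\theta>0$. It is $\gtrsim\kappa$ for $\sigma<0$, and then $\theta<1$ on $E^c$.

Let $Z$ be a bounded vector that vanishes wherever $\varrho_s=0$. Let $h'$ attain $\Phi(Z)$. It is bounded by (2.2), because $|E|\le(\kappa-c)m$. The vector $u'=(1/\lambda-1)(Z-h')$ lies in the row space and vanishes on $E$. By (2.1) and the Cauchy–Schwarz inequality,
$$[h']_{1/g}\gtrsim0\quad(\sigma>0),\qquad[u']_g\gtrsim0\quad(\sigma<0),$$
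with sums taken over $E^c$. Therefore
$$\Phi(Z)\gtrsim[Z-h']_{1/\lambda-1}-(1-\sigma)[h']_{1/g}\quad(\sigma>0),$$
$$\Phi(Z)\lesssim2\langle Z,u'\rangle-[u']_{\lambda/(1-\lambda)}+[u']_g/(1-\sigma)\quad(\sigma<0).$$
The first right side is convex in each block of $h'$, and the second is concave in each block of $u'$. Optimizing blockwise gives
$$\Phi(Z)\gtrsim[Z]_{(1-\lambda)/\varrho_s}\quad(\sigma>0),\qquad\Phi(Z)\lesssim[Z]_{(1-\lambda)/\varrho_s}\quad(\sigma<0).\tag{C.1}$$

Now take
$$Y=x'+sa-t\pi(1-s)a,\qquad W=\omega sa,\qquad X=Y-2W .$$
Apply (C.1) to $Z=X\pm\sqrt3W$, multiply by $2\pm\sqrt3$, subtract, and divide by $2\sqrt3$. The result is
$$\Phi(Y)-\Phi(W)\gtrsim\sum_{i\in S\setminus E}\frac{2(1-\lambda_i)}{r_i}\langle X[i],W[i]\rangle-\sum_{i\notin S\cup E}\frac{2(1+2\pi_i)(1-\lambda_i)}{9\pi_i^2}\|X[i]\|^2.\tag{C.2}$$

Modulo $\ker A$ we have $x'\approx-\xi$. So $Y\approx t\pi\xi+f_1$ modulo $\ker A$, and $W=\omega\xi+f_2$, where
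$$f_1=\pi(1-t(1-\pi))a,\qquad f_2=\omega\pi a .$$
Moreover,
$$\Phi(f_1)-\Phi(f_2)=\tfrac13\Phi(2f_1-f_2)-\tfrac13\Phi(f_1-2f_2)\le\tfrac13[2f_1-f_2]_{1/\lambda-1}.$$
With facts 1–3, inequality (C.2) becomes $\sum_{i\notin E}\pi_i(1-\lambda_i)\Theta(\pi_i)\|a[i]\|^2\gtrsim0$, where
$$\Theta=(1-\pi)(t^2\pi^2-\omega^2)+\frac{(2-2t(1-\pi)-\omega)^2}9-\frac{2\omega(1-2\omega)}r+\frac{2(1+2\pi)(1-\pi)t^2}{9\pi}.$$

In the first row,
$$\frac\Theta\pi=-\frac7{36}+\frac{85}{81}\pi-\frac{29}{27}\pi^2+\frac{13}9\pi^3-\pi^4 .$$
This increases on $[0,1/5]$ and is below $-0.017$ at $1/5$. In the second row,
$$81r\Theta=(16+9\pi)(6/5-\pi)-18\le-1/5 .$$
Hence $\|a\|^2=O(\delta)$, and so $\|h_{(S\cup E)^c}\|^2=O(\delta)$. Finally,
$$\frac{|S\cup E|}m\approx\kappa-\frac2m\sum_{i\notin E}\pi_i\le\kappa-c .$$
So (2.2) gives $\|h\|^2=O(\delta)$. □

## Appendix D

*Proof of Lemma 2.5.* Choose $\beta>0$ with $\rho'+2\beta<\kappa$. By (2.2) there is $\vartheta<1$ with $\|PD_F\|\le\vartheta$ whenever $|F|\le(\rho'+2\beta)m$. Partition the blocks into a bounded number of parts $I$ of size at most $\beta m$. We estimate the block norms of $v$ on each part separately.

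Given sets $H_j\supset I$ of size at most $2\beta m$, define ideal iterates
$$v_0=w,\qquad v_{j+1}=Rw+PD_jv_j,\qquad D_j=D_{S\cup H_j}.$$
Since $v=Rw+Pv$, we have $\|v-v_J\|\le C'(\vartheta^J+\delta)$, with $C'$ independent of $J$ and $B$.

A *replica* $\tilde v_j$ runs the same recursion from the start, with each $D_l$ replaced by a fresh mask $\tilde D_l$ whose entries on $H_l$ are reset to one. The sets are chosen successively: $H_j$ is $I$ together with the $\lfloor\beta m\rfloor$ largest blocks of a fresh replica $\tilde v_j$. All replicas have norm at most $C=C(J,B)$.

We prove two claims by induction on $j\le J$, each with high probability.

- $(1_j)$ If $e$ has unit blocks and is independent of the replica given $H_0,\dots,H_{j-1}$, then $\langle e[i],(\tilde v_j-v_j)[i]\rangle=\nu_i+\nu_i'$. Here $|\nu_i|\le C/\sqrt m$, $\nu_i=0$ on $I$, and $\|\nu'\|\le C/\sqrt d$.
- $(2_j)$ Outside $H_j$ we have $v_j=b_j+b_j'$, with $\|b_j[i]\|\le C/\sqrt m$ and $\|b_j'\|\le C/\sqrt d$.

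For $(1_j)$, telescope:
$$\tilde v_j-v_j=\sum_{l<j}W_l(\tilde D_l-D_l)v_l,\qquad W_l=P\tilde D_{j-1}P\cdots\tilde D_{l+1}P .$$
The entries $\varepsilon_i$ of $\tilde D_l-D_l$ are bounded, centered and independent. They are also independent of $W_l$ and $e$, and they vanish on $H_l$.

Insert $(2_l)$. The term $b_l'$ contributes to $\nu'$. The diagonal blocks of $W_l$ acting on $b_l$ contribute to $\nu$. The off-diagonal blocks contribute $M\varepsilon$ for an $m\times m$ matrix $M$ with $\|M\|\le C/\sqrt m$. Lemma 2.2(c) gives $\|M\|_{\rm HS}\le C/\sqrt d$. By the Hanson–Wright inequality, $\|M\varepsilon\|\le C/\sqrt d$ except with probability $2e^{-cm/d}$. This proves $(1_j)$.

For $(2_j)$, take $e[i]$ parallel to $v_j[i]$ in the replica that defines $H_j$. For $i\notin H_j$,
$$\|v_j[i]\|\le\|\tilde v_j[i]\|+|\nu_i|+|\nu_i'|\le C/\sqrt m+|\nu_i'| .$$

Now draw two fresh replicas and give block $i\in I$ the score $\langle\tilde v_J[i],\tilde v_J'[i]\rangle$. Its difference from $\|v_J[i]\|^2$ is
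$$\langle(\tilde v_J-v_J)[i],\tilde v_J'[i]\rangle+\langle v_J[i],(\tilde v_J'-v_J)[i]\rangle .$$
Apply $(1_J)$ twice, use the Cauchy–Schwarz inequality, and sum over the parts. The scores differ from $(\|v[i]\|^2)_i$ in $\ell_1$ by at most
$$\epsilon_1=C''(\vartheta^J+\delta)+C/\sqrt d,$$
where $C''$ is independent of $J$ and $B$.

The set $F$ of the $\lfloor\rho'm\rfloor$ highest scores therefore satisfies $\|v_{F^c}\|^2\le\delta^2+2\epsilon_1$. Return the minimizer $\hat v$ of $\|\hat v_{F^c}\|$ on $w+\ker A$. By (2.2), $\|\hat v-v\|\le2C_0\|v_{F^c}\|$. Choose first $J$ and $\delta$, which fixes the number $L$ of masks, and then $d_0$. □

## Appendix E

*Proof of Theorem 3.1.* With high probability $\|A^+\|\le C$ [4, Chapter 9]. The vector $\bar x=x+A^+z$ satisfies $A\bar x=y$. Choose $\rho_1>\rho$ with $\kappa_*(\rho_1)<\kappa$, and put $k_1=\lfloor\rho_1m\rfloor$.

Lemmas 2.3 and 2.4, with $\rho'$ slightly above $\rho_1$, give a bounded list of solutions of $A\hat x=y$. One of them lies within $C\|\bar x_{-\max(k_1)}\|$ of $\bar x$. Output the member that minimizes $\|\hat x_{-\max(k_1)}\|$. Since $2\rho_1<\kappa$, (2.2) applies to the union of the two sets of $k_1$ largest blocks. It gives
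$$\|\hat x-x\|\le C\big(\|z\|+\|x_{-\max(k_1)}\|\big).$$
Now use $\|x_{-\max(k_1)}\|\le(k_1-k)^{1/2-1/p}\|x_{-\max(k)}\|_{2,p}$ and $\|\cdot\|_{2,q}\le m^{1/q-1/2}\|\cdot\|$. □

*Proof of Theorem 3.3.* Lemmas 2.3 and 2.5 together require a bounded number $L'$ of independent masks. We extract them from the single set $\tilde T$.

Let $Q_0$ be the uniform law on $\{\pm1\}^{L'}$, and let $Q_1$ be the product law with coordinate mean $\beta$. For each block $i$, draw a sign vector from
$$Q_0+\frac{1_{\tilde T}(i)-a_0}{a_1-a_0}(Q_1-Q_0).$$
This is a probability law for small $\beta>0$. After averaging over $\tilde T$, the sign vector has law $Q_1$ if $i\in T_0$ and law $Q_0$ otherwise. Dividing by $\beta$ gives $L'$ independent masks for $T_0$.

Resetting entries to one gives masks for $T_0\cup V$. Use fresh masks in each call of Lemma 2.3 and output the single vector $x^U$. With $\bar x=x+A^+z$, this proves (3.2). □

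## Appendix F

*Proof of Theorem 3.2.* Constants may now depend on $d$. Put $T=\lfloor\Lambda\rfloor$ and $M=\lceil\Lambda^{13}\rceil$.

**Step 1: the signal.** Let $S$ be a uniformly random set of $k$ blocks, and let $Q=RD_SR$, acting on the row space. In Lemma 2.1(iii) with $a=\kappa$ and $b=\rho$,
$$(\rho-\mu_-)(\mu_+-\rho)=4\kappa\rho(1-\rho)-\kappa^2>\kappa\rho(1-\rho).$$
So the limiting mean and variance are also those of a law with three positive masses in $(\mu_-,\mu_+)$, one at $\rho$ and one near each endpoint.

Take small disjoint intervals around these three points. With probability tending to one there is a function $f$, constant with values in $[c,C]$ on each interval and zero elsewhere, such that
$$\operatorname{tr}\big(f(Q)Q^j\big)=\operatorname{tr}Q^j,\qquad j=0,1,2.\tag{F.1}$$
On the exceptional event take $f=1_{(0,1]}$.

Under $\mathbb P_1$, draw $w\sim\mathcal N(0,f(Q)/N)$ in the row space and put $x=D_SQ^+w$. Then $x$ is supported on $S$ and $Rx=w$. Under the reference law $\mathbb P_0$, draw $w$ with $f\equiv1$. In that case $(R,w)$ is independent of $S$. Given $S$, both laws are invariant under the group $\mathcal G$ of orthogonal maps commuting with $D_S$.

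The direction of $x$ is uniform on the coordinates of $S$. So, with probability tending to one, any $k/2$ blocks of $S$ carry a fixed fraction of its energy. Let $U$ hold the $k$ largest blocks of $\hat x$. Since $\|x_{U^c}\|\le2\|\hat x-x\|$, it suffices to prove that $\mathbb P_1(|U\cap S|>k/2)\to0$.

**Step 2: a simpler oracle.** We may assume that the decoder receives $w$ and makes exactly $T$ queries
$$v_t\mapsto R(v_t+g_t),\qquad\|v_t\|\le1,$$
with unobserved $g_t\sim\mathcal N(0,\Lambda^{-2}I_n/(5n))$.

Indeed, $A=(AA^{\mathsf T})^{1/2}O'$. The first factor is independent of $(O',w,S)$, and $O'$ is a uniformly random isometry from the row space onto $\mathbb R^N$. The decoder can sample the first factor itself and reveal $O'$ as needed. The query $v_t=0$ supplies any new random row vector required for a product with $A^{\mathsf T}$. With high probability $\|A\|^2\le5n/N$, so the noise $Ag_t$ can be increased to that of Definition 1.1.

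Put $\psi_0=w/\|w\|$ and $\mathcal V_0=\mathbb Rw$. Let $e_t$ be the normalized component of $v_t+g_t$ orthogonal to $\mathcal V_{t-1}$. Write
$$Re_t=\cos\phi_t\,(\cos\phi_t\,e_t+\sin\phi_t\,\psi_t),\qquad\mathcal V_t=\mathcal V_{t-1}\oplus\operatorname{span}(e_t,\psi_t).$$
The vectors $e_t,\psi_t$ are orthonormal and $\mathcal V_t$ is $R$-invariant. Query $t$ can be answered once $Re_t$ is known.

**Step 3: the run under $\mathbb P_0$.** Let $\epsilon=C\Lambda^6/\sqrt m$. We claim that, except with probability $e^{-c\Lambda^2}$, for both $F\in\{S,S^c\}$,
$$|\langle D_Fe,D_F\psi\rangle|\le\epsilon\|D_Fe\|\,\|D_F\psi\|\quad\text{for all }e\in\operatorname{span}(e_t),\ \psi\in\operatorname{span}(\psi_t).\tag{F.2}$$
All estimates in this step hold outside an event of that probability.

Given the past, $\psi_t$ is uniform on the unit sphere orthogonal to $\mathcal V_{t-1}$ and $e_t$. Hence $\|\psi_t[i]\|\le\Lambda/\sqrt m$ for all $i$ and $t$. Also $\cos^2\phi_t\le(1+\kappa)/2$. The run is independent of $S$. Apply Hoeffding's inequality to independent block selections and condition on their number. It gives
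$$\big|\langle u,D_F\psi_t\rangle-\tfrac{|F|}m\langle u,\psi_t\rangle\big|\le\Lambda^2/\sqrt m\tag{F.3}$$
for every basis vector $u$ of $\mathcal V_T$.

Now let $u\in\mathcal V_T$ be arbitrary. Then $Ru=\sum a_t(\cos\phi_te_t+\sin\phi_t\psi_t)$, with $\phi_0=\pi/2$. Testing against $\sum a_t\psi_t$ in (F.3) gives $\|D_FRu\|\ge c\|Ru\|$.

Next, $Pu=\sum b_tP(v_t+g_t)$. Given $R$, $S$ and everything the decoder sees, the vectors $Pg_t$ are still independent Gaussians. Let $\Pi$ project off $D_F\operatorname{span}(w,R(v_t+g_t),Pv_t)$. The matrix $\Pi D_FP$ has norm at most one and squared Hilbert–Schmidt norm at least $cn$. Gaussian concentration and a net in $\mathbb R^T$ give
$$\|D_Fu\|\ge\Big\|\sum b_t\Pi D_FPg_t\Big\|\ge c\|b\|/\Lambda .$$
Since $\|Pu\|\le2\sqrt T\|b\|$, the two estimates yield $\|D_Fu\|\ge c\Lambda^{-3/2}\|u\|$. With (F.3), this proves (F.2).

Finally, $\mathbb P_0(|U\cap S|>k/2)\le e^{-cm}$, because $\rho<1/2$.

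**Step 4: simulation from nonadaptive data.** Fix $S$. Under either law, write $(R,w)=(O\hat RO^{\mathsf T},O\hat w)$. Here $(\hat R,\hat w)$ has the same law and $O$ is independent and uniform in $\mathcal G$.

We reveal $O$ only on the two components of the vectors met so far. Each new image or preimage is then uniform, subject to its norms and its inner products with earlier vectors on $S$ and on $S^c$.

For each $t\le T$ and $F\in\{S,S^c\}$, draw a batch of $M$ standard Gaussian vectors supported on $F$. Let $X$ be the matrix of all $2TM$ vectors. We arrange that every $\hat e_t=O^{\mathsf T}e_t$ lies in the column span of $X$.

At step $t$, abort if (F.2) fails for the vectors produced so far, including $e_t$. Otherwise put
$$\mathcal A=D_F\operatorname{span}(e_1,\dots,e_{t-1}),\qquad\mathcal W=D_F\mathcal V_{t-1}.$$
Write $D_Fe_t=a+u$ with $a\in\mathcal A$ and $u\perp\mathcal A$. By induction, $O^{\mathsf T}a$ is in the span of $X$. By (F.2), the projection of $u$ on $\mathcal W$ has norm at most $2\epsilon\|u\|$.

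Except with probability $e^{-cM}$, every unit vector of $O^{\mathsf T}\mathcal W$ has a projection of norm at least $\frac12\sqrt{M/n}$ on the span of the new batch. Abort if this fails. Since $4\epsilon\sqrt{n/M}\to0$, that span contains vectors of norm $\|u\|$ with the required projection on $O^{\mathsf T}\mathcal W$. Choose one uniformly and declare it to be $O^{\mathsf T}u$.

The batch is fresh, and this rule commutes with rotations fixing $O^{\mathsf T}\mathcal W$ pointwise. So the chosen vector has exactly the required uniform law. The simulation is therefore exact until it aborts.

Let $\mathcal E$ be the event that it aborts or outputs $|U\cap S|>k/2$. By Step 3,
$$\mathbb P_0(\mathcal E)\le e^{-c\Lambda^2}.\tag{F.4}$$

Drop the hats. Apart from $(S,R,X)$, the simulation uses only
$$\mathsf a=X^{\mathsf T}w,\qquad\mathsf b=X^{\mathsf T}Qw,\qquad\mathsf c=\sqrt N\big(\|w\|^2-1,\ \langle w,Qw\rangle-N^{-1}\operatorname{tr}Q\big).$$
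Moreover, $\mathsf b$ enters only through $\langle w,D_SRe_t\rangle=\langle Qw,e_t\rangle$. So it suffices to read $T$ adaptively chosen linear functionals of each half of $\mathsf b$. On data that are not consistent with any vector $w$, let the simulation abort when an inconsistency is met.

**Step 5: change of measure.** Condition on $(S,R,X)$. The vector $(\mathsf a,\mathsf b)$ is centered Gaussian. By Chebyshev's inequality, with probability tending to one its covariance is within $TM\log m/\sqrt m$, in Hilbert–Schmidt norm, of an *ideal* covariance. Under the ideal law the pairs $(\mathsf a_j,\mathsf b_j)$ are independent, with covariance
$$\Big(N^{-1}\operatorname{tr}\big(f(Q)Q_FQ^{l+l'}\big)\Big)_{l,l'=0,1},\qquad Q_S=Q,\quad Q_{S^c}=I-Q .$$
These matrices are uniformly positive definite by Lemma 2.1(iii).

Since $(TM\log m)^2/\sqrt m\to0$, the true and ideal densities differ by a factor $1+o(1)$ on the set
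$$\mathcal D=\{\|(\mathsf a,\mathsf b)\|^2\le TM\log m\}.$$
Under all these laws, $\mathcal D$ fails with probability at most $e^{-TM}$.

By (F.1), the two ideal laws give $\mathsf a$ the same distribution and give the same regression of $\mathsf b$ on $\mathsf a$. Only the residual variances differ, and these lie in $[c,C]$. The residual is isotropic on each half. After Gram–Schmidt orthogonalization, the simulation therefore reads at most $2T$ independent normal variables with comparable variances. For every value of $\mathsf c$,
$$\mathbb P_1^{\rm ideal}(\mathcal E)\le e^{CT}\,\mathbb P_0^{\rm ideal}(\mathcal E)+e^{-T}.\tag{F.5}$$

It remains to treat $\mathsf c$. Conditioning on $(\mathsf a,\mathsf b)\in\mathcal D$ fixes $4TM$ standard Gaussian coordinates of total squared norm $o(\sqrt m)$. This changes $\mathsf c$ by $o(1)$ in probability. So under $\mathbb P_0$ its conditional law tends to a nondegenerate Gaussian, uniformly on $\mathcal D$.

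For each $\tau\in\mathbb R^2$, the matrix $f(Q)(\tau_1I+\tau_2Q)$ has at least $cN$ eigenvalues of one sign and modulus at least $c|\tau|$. By interlacing, the conditional characteristic function of $\mathsf c$ is at most $(1+c|\tau|^2/N)^{-cN}$ in modulus, under both laws. Fourier inversion now shows two things. Under $\mathbb P_1$ the conditional density is at most $C$. Under $\mathbb P_0$ it is at least $c_B>0$ on $\{|\mathsf c|\le B\}$, for each fixed $B$ and large $m$.

By (F.1) and Chebyshev's inequality, $\mathbb P_1(|\mathsf c|>B)\le C/B^2+o(1)$. Integrating (F.5) over $|\mathsf c|\le B$, and then over $(S,R,X)$, gives
$$\mathbb P_1(\mathcal E)\le o(1)+C/B^2+C_Be^{CT}\big(\mathbb P_0(\mathcal E)+e^{-TM}\big).$$
By (F.4) the last term tends to zero. Letting $B\to\infty$ completes the proof. □

## Appendix G

*Proof of Proposition 3.4.* The function $\tau\mapsto(1+t\tau)^2/(1+t\tau^2)$ increases on $[0,1]$ from the value one. So we can choose $1\le t<1/\rho-1$ and $0<\tau<t^{-1/p}$ at which it equals $\kappa/\rho$.

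Take disjoint sets $S,S'$ of $k-1$ and $\lfloor tk\rfloor$ blocks. Among kernel vectors supported on $S\cup S'$, let $h$ maximize $\|h_S\|/\|h\|$, with a random sign and $\|h_S\|^2=k$. Define acute angles by
$$\sin^2\phi=\frac1{1+t},\qquad\cos^2\psi=\frac{\kappa}{\rho(1+t)}.$$
Lemma 2.1(iii) gives $\|h_S\|/\|h\|\ge\sin(\phi+\psi)-o(1)$. The choice of $\tau$ means that $\cot(\phi+\psi)=\sqrt t\,\tau$. Thus $\|h_{S'}\|^2\le(t\tau^2+o(1))k$, and by Hölder's inequality
$$\|h_{S'}\|_{2,p}^p\le(t\tau^p+o(1))k .$$

The direction of $h_S$ is uniform. So $\|h_S\|_{2,p}^p/k$ tends to $\mathbb E(\chi_d^2/d)^{p/2}$, which exceeds $t\tau^p$ for large $d$. Hence $\Delta:=\|h_{S'}\|_{2,p}^p-\|h_S\|_{2,p}^p<0$.

Let $e$ be a unit vector in an unused block and put $x=-h_S+Le$. This signal is block $k$-sparse, and $x+h=h_{S'}+Le$ has the same measurements. As $L\to\infty$, the objective at $x+h$ minus the objective at $x$ tends to $\Delta$ if $p<q$. If $p=q=1$, it equals $(1-\alpha)\Delta$. Both are negative. □
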